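# The Sharp Noise Threshold of Alternating Minimization with Fresh Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating least squares (ALS) estimates an incoherent rank-$k$ matrix $M\in\mathbb R^{n\times n}$ from random entries of $M+N$. Gunasekar, Acharya, Gaur and Ghosh bounded its root mean square error by $40\mu\kappa^2k^{1.5}N_{\max}$ when the noise level $x=nN_{\max}/\sigma_k(M)$ is $O(1/(\kappa k))$. We determine how far this factor and this condition can be improved, when each step uses fresh samples and $N$ is fixed before sampling. For every $x<1$, given enough samples and a suitable clipping constant in the initialization, the factor can be brought arbitrarily close to an explicit function $\Gamma(x)$, which increases from $1$ to the golden ratio. Examples show that $\Gamma(x)$ is optimal at every $x<1$ other than its jump point $1/\sqrt2$. For every $x>1$, *no finite error bound holds*. For every rank and large $n$, we construct noise for which, with high probability, the error exceeds any prescribed number in each of the first $n$ rounds. This holds for sampling rates from order $\log n/n$ to order $1/\log^2n$, and in the odd rounds for all larger rates up to $1/2$.

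## 1 Introduction

Matrix completion asks for an estimate of a low rank matrix $M$ from a small random set of its entries. A standard method is alternating least squares (ALS). It writes the estimate as $UV^\top$ and refits $V$ and $U$ in turn, each by linear regression on the observed entries. Jain, Netrapalli and Sanghavi [7] proved that ALS recovers an incoherent matrix from exact entries if every step uses a fresh sample.

Gunasekar, Acharya, Gaur and Ghosh [4] extended this guarantee to entries corrupted by noise of magnitude at most $N_{\max}$. Their error bound is $N_{\max}$ times a polynomial in the rank, the incoherence and the condition number. It applies only when the noise is small compared with the *smallest* nonzero singular value $\sigma_k^*$ of $M$.

It is not obvious that such a condition is needed. If all entries are observed, the truncated singular value decomposition has root mean square error at most $2N_{\max}$ at every noise level. A component of $M$ that is weaker than the noise may be lost, but losing it costs little.

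We show that ALS behaves like the truncated SVD up to the level $N_{\max}=\sigma_k^*/n$, and we compute its worst case error in that range. Beyond that level its error is unbounded. The noise erases the weakest component of $M$, and the column of the factorization that is set free concentrates on a few coordinates. Rows that observe none of these coordinates then extrapolate to arbitrarily large values. The noise needs no knowledge of the sample, and it can be an arbitrarily small fixed fraction of the root mean square entry of $M$.

Section 1.1 fixes notation and Section 2 reviews earlier work. Section 3 states the results, and Section 4 proves them. The proofs of the lemmata are in the Appendix.

### 1.1 Notations and Preliminaries

For a matrix $X$, we write $X_j$ for column $j$, $X^{(i)}$ for row $i$ as a column vector, and $X_{\max}$ for the largest absolute entry. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$. A truncated SVD of rank $k$ is denoted by $[X]_k$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathbf 1_I$ is the indicator vector of a set $I$. The letter $C$ denotes absolute constants, and $\varphi=(1+\sqrt5)/2$.

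**Definition 1 (Incoherence and condition number).** Let $M=U^*\Sigma^*V^{*\top}\in\mathbb R^{n\times n}$ have nonzero singular values $\sigma_1^*\ge\dots\ge\sigma_k^*$. It is $\mu$-incoherent if all rows of $U^*$ and $V^*$ have norm at most $\mu\sqrt{k/n}$. Its condition number is $\kappa=\sigma_1^*/\sigma_k^*$.

**Definition 2 (Amplification function).** Let $x_0=\sqrt{5-2\sqrt5}\approx0.727$. Define $\Gamma(x)>0$ by

$$
\Gamma(x)^2=\begin{cases}
\dfrac{3+w}{2+2w},\quad w=\sqrt{1-2x^2}, & 0\le x<1/\sqrt2,\\[2mm]
\dfrac{1+z^2}{x^2},\quad z=\dfrac{1+\sqrt{2x^2-1}}2, & 1/\sqrt2\le x\le x_0,\\[2mm]
\varphi^2, & x\ge x_0.
\end{cases}
$$

The function $\Gamma$ is nondecreasing and right continuous. It rises from $1$ to $\sqrt{3/2}$, jumps to $\sqrt{5/2}$ at $1/\sqrt2$, and reaches $\varphi$ at $x_0$. On the middle interval, $x^2=z^2+(1-z)^2$ and $1/2\le z\le1/\varphi$.

## 2 Related Work

Keshavan, Montanari and Oh [9] analyzed the OptSpace algorithm under bounded noise, also with a condition on the noise relative to $\sigma_k^*$. Their theorem permits the noise to depend on the sample. Kelner et al. [8] gave a different algorithm with Frobenius error $k^{1.5+o(1)}\|N\|_F$ and no such condition. They remark that the earlier guarantees, including [4], do not cover large noise. Our examples show that for ALS this limitation belongs to the algorithm itself.

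The closest upper bound is due to Hardt [5]. He treats ALS as a noisy power method and approximates the top singular space of $M+N$, with sample complexity polynomial in the inverse relative gap between its $k$th and $(k+1)$st singular values. His algorithm adds median and smoothing steps. Hardt and Wootters [6] improved the dependence on $\kappa$ with a further modified algorithm. We use the power method viewpoint of [5,7] for small noise. For $x\ge1/\sqrt2$ the gap can vanish, and we track the residual instead. For exact entries, Cai, Lu and You [1] obtain nearly optimal sample complexity with Riemannian methods. We do not try to optimize the sample size.

On the negative side, Krahmer and Stöger [10] proved instability of nuclear norm minimization under noise chosen after the sample. Gillis and Glineur [3] discuss $2\times2$ problems with a missing entry in which a rank-one fit improves as that entry tends to infinity. Our construction uses the same degeneracy. The additional task is to make it recur along the ALS trajectory, under independent random samples and with a fixed input matrix.

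The golden ratio is known to be the optimal constant for hard thresholding of vectors, by Shen and Li [12]. The last branch of $\Gamma$ is the matrix form of their bound.

## 3 Main Result

### 3.1 Noise Model

The algorithm observes entries of $A=M+N$. The noise $N$ is an arbitrary matrix, fixed before the samples are drawn, with

$$N_{\max}\le x\,\sigma_k^*/n. \tag{1}$$

As in the analyses of [4,7], the sample sets $\Omega_0,\dots,\Omega_{2T}$ are independent. Each contains every entry independently with probability $p$, so $p$ is the sampling rate *per step*.

### 3.2 Algorithm

**Algorithm 1 (ALS [4,7], with clipping constant $L$).**

1. Let $\widetilde U$ consist of the top $k$ left singular vectors of $Y=P_{\Omega_0}(A)/p$.
2. Replace by zero each entry of $\widetilde U$ whose magnitude exceeds $L\mu\sqrt{k/n}$. Orthonormalize the columns by QR to obtain $\widehat U^0$.
3. For $t=1,\dots,T$, compute
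$$\widehat V^t=\arg\min_V\|P_{\Omega_{2t-1}}(\widehat U^{t-1}V^\top-A)\|_F,\qquad \widehat U^t=\arg\min_U\|P_{\Omega_{2t}}(U\widehat V^{t\top}-A)\|_F.$$

The estimate after round $t$ is $X_t=\widehat U^t\widehat V^{t\top}$. The algorithm in [4] has $L=2$. Large noise can make the singular vectors of $A$ less incoherent than those of $M$, so for $x<1$ we use

$$L_x=\max\Big\{2,\ \frac{6(1+x)}{5(1-x)}\Big\}.$$

This equals $2$ for $x\le1/4$.

### 3.3 Result

**Theorem 1 (Error below the threshold).** *Let $M$ be $\mu$-incoherent of rank $k$, and let (1) hold with $0<x<1$. Let $0<\delta\le1-x$. Put $T'=1$ if $x\le1/4$ and $T'=T$ otherwise. Suppose that $L=L_x$ and*

$$p\ge C\,\frac{\mu^2\kappa^2k^2\,T'\log n}{\delta^6\,n}.$$

*Then, with probability at least $1-3Tn^{-4}$, all the least squares problems have unique solutions, and for $1\le t\le T$,*

$$\frac1n\|X_t-M\|_F\le\big(\Gamma(x+\delta)+\delta\big)N_{\max}+2^{-t}\frac{\sigma_k^*}{n}.$$

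**Theorem 2 (The factor is optimal).** *Fix $k\ge1$, $\delta>0$ and $x\in(0,1)$ with $x\ne1/\sqrt2$. There are constants $\mu,C_1$ such that the following holds for all large even $n$. There exist a $\mu$-incoherent matrix $M$ of rank $k$ with $\kappa\le2$, and $N\neq0$ satisfying (1), such that for $L=L_x$ and $p\ge C_1T\log n/n$, with probability at least $1-3Tn^{-4}$,*

$$\frac1n\|X_t-M\|_F\ge(\Gamma(x)-\delta)N_{\max}\qquad(1\le t\le T).$$

**Theorem 3 (Unbounded error above the threshold).** *Fix $x>1$, $k\ge1$, numbers $\sigma_1^*>\dots>\sigma_k^*>0$, and $L\in[2,\infty]$. There are constants $\mu=\mu(x)$ and $C_2$ such that, for all large $n$, some $\mu$-incoherent matrix $M$ with these singular values has the following property.*

*For every $p\in[C_2\log n/n,\ 1/2]$ and every $K>0$ there is a fixed $N$ satisfying (1) such that, with probability at least $1-1/n$:*

- *all least squares problems in the first $n$ rounds have unique solutions;*
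- *$\frac1n\|X_t-M\|_F\ge K$ for every odd $t\le n$;*
- *if $p\le1/(320\log^2n)$, the same bound holds for every $1\le t\le n$.*

**Overestimated Rank.** In the example, $A$ differs from $[M]_{k-1}$ by at most $x\sigma_k^*/n$ in each entry. For $k\ge2$ we may therefore regard $[M]_{k-1}$ as the true matrix, and take $\sigma_k^*/\sigma_{k-1}^*$ as small as we wish. Thus, if ALS is run with a rank that is too large by one, no fixed signal-to-noise ratio guarantees a bounded error.

### 3.4 Comparison with Similar Results

For square matrices and bounded noise, the earlier guarantee reads as follows in our notation.

**Theorem 4 ([4]).** *Suppose that (1) holds with $x$ a sufficiently small multiple of $1/(\kappa k)$, that $L=2$, and that $p\ge C\mu^4\kappa^6k^7\log n/n$. Then, after $T=O(\log(\|M\|_F/\epsilon))$ rounds, with high probability $\frac1n\|X_T-M\|_F\le\epsilon+40\mu\kappa^2k^{1.5}N_{\max}$.*

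For $x\le1/4$, Theorem 1 concerns the same algorithm, has lower powers of $\mu,\kappa,k$ in the sample size, and gives a factor arbitrarily close to $\Gamma(x)<1.02$. No estimator has a worst case factor below $1$. Indeed, both matrices $(1\pm N_{\max})\mathbf 1\mathbf 1^\top$ can be observed as $\mathbf 1\mathbf 1^\top$.

Over the whole range, Theorems 1–3 show that the condition $x=O(1/(\kappa k))$ can be relaxed to $x<1$ but to no constant above $1$. The best factor valid for all $x<1$ is $\varphi$.

## 4 Proofs of the Theorems

Section 4.1 treats the initialization. Section 4.2 states that ALS fits $A$ almost as well as $[A]_k$ does (Theorem 5), and deduces Theorem 1. Theorem 5 is proved in Section 4.3. The examples are in Sections 4.4 and 4.5.

In Sections 4.1–4.4 we scale so that $\sigma_k^*=1$. Let $a_1\ge a_2\ge\cdots$ be the singular values of $A$, and put

$$\nu=nN_{\max}\le x,\qquad\gamma=1-x,\qquad\theta=\mu\sqrt{k/n}\ge n^{-1/2},\qquad r=\|A-[A]_k\|_F.$$

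Since $\|N\|_F\le\nu$, we have $a_{k+1}\le r\le\nu$ and $a_k\ge1-\nu\ge\gamma$. By incoherence, $A_{\max}\le2\kappa\theta^2$, and all rows and columns of $A$ have norm at most $2\kappa\theta$.

### 4.1 Initialization

**Lemma 1.** *Let $e=\|Y-A\|_2$. If $p\ge\theta^2\log n$, then $e\le C\kappa\theta\sqrt{\log n/p}$ with probability at least $1-n^{-4}$. If $\sqrt k\,e\le\gamma/24$ and $L=L_x$, then $\widehat U^0$ has rank $k$, its rows have norm at most $6\sqrt k\,\theta/\gamma$, and*

$$\|(I-\widehat U^0\widehat U^{0\top})A\|_F\le r+14\sqrt k\,e.$$

The proof is in Appendix B.1.

### 4.2 Convergence of ALS

**Theorem 5 (ALS nearly minimizes the residual).** *Let $M,N,L,T'$ be as in Theorem 1, and let $0<\xi\le\gamma^2$. Suppose that $p\ge C\mu^2\kappa^2k^2T'\log n/(\xi^2n)$. With probability at least $1-3Tn^{-4}$, all updates are unique and*

$$\|A-X_t\|_F^2\le r^2+\xi(\nu+2^{-t})^2\qquad(1\le t\le T).$$

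The next lemma converts a small residual into a small error. It is deterministic and holds for every matrix $A$. Its proof is in Appendix B.2.

**Lemma 2.**

*(a) If $a_k>a_{k+1}$, then every $Z$ of rank at most $k$ satisfies*
$$(1-a_{k+1}/a_k)\,\|Z-[A]_k\|_F^2\le\|A-Z\|_F^2-r^2.$$

*(b) If $M$ has rank $k$, $\sigma_k^*=1$ and $\|A-M\|_F\le x$ for some $x\ge0$, then*
$$\|[A]_k-M\|_F\le\Gamma(x)\|A-M\|_F.$$

**Proof of Theorem 1.** Put $\tau=\delta/5$ and apply Theorem 5 with $\xi=\tau^3$. Write $X=X_t$ and $\bar\nu=\nu+2^{-t}\le2$. Without a spectral gap, $X$ need not be close to $[A]_k$. As in Ekeland's variational principle [2], we show that it is close to an exact minimizer of a nearby problem.

Let $A'=(1-\tau)A+\tau X$ and $X'=[A']_k$. For every $Z$,

$$\|A'-Z\|_F^2=(1-\tau)\|A-Z\|_F^2+\tau\|X-Z\|_F^2-\tau(1-\tau)\|A-X\|_F^2.$$

Comparing $Z=X'$ with $Z=X$ gives

$$(1-\tau)r^2+\tau\|X-X'\|_F^2\le(1-\tau)(r^2+\tau^3\bar\nu^2),$$

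so $\|X-X'\|_F\le\tau\bar\nu$. Also $\|A-X\|_F\le2\bar\nu$, so $\|A'-M\|_F\le\nu+2\tau\bar\nu\le x+\delta$. Lemma 2(b), applied to $A'$, and the bound $2\varphi+1<5$ give

$$\|X-M\|_F\le\Gamma(x+\delta)(\nu+2\tau\bar\nu)+\tau\bar\nu\le\Gamma(x+\delta)\nu+\delta\bar\nu.$$

Dividing by $n$ proves the theorem. □

### 4.3 Proof of Theorem 5

Replacing a full rank factor by an orthonormal basis of its span changes neither the next fitted matrix nor the span of the next factor. It is therefore enough to study one update from an orthonormal factor.

**Lemma 3.** *Let $W\in\mathbb R^{n\times k}$ be fixed, with orthonormal columns and row norms at most $\theta_1$, where $\theta_1\ge\theta$. Let $R=(I-WW^\top)A$. For a sufficiently large $C$, put $\omega=C\theta_1\sqrt{\log n/p}$, and suppose that $\omega\le1/20$. With probability at least $1-n^{-4}$, the update from $W$ is unique and satisfies*

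$$\widehat V=A^\top W+E,\qquad\|E\|_F\le\omega(\|R\|_F+\nu),\qquad\max_j\|\widehat V^{(j)}\|_2\le4\kappa\theta.$$

The proof is in Appendix B.3. The lemma also applies with $A^\top$ in place of $A$.

Take $\theta_1=8\kappa\sqrt k\,\theta/\gamma$ and $\eta=\xi/1000$. If the constant in Theorem 5 is large enough, then on the event of Lemma 1,

$$\sqrt k\,e\le\eta,\qquad T'\omega^2\le\eta.$$

Let $W_0,W_1,W_2,\dots$ be orthonormal bases for $\widehat U^0,\widehat V^1,\widehat U^1,\dots$. Put $\rho_h=\|(I-W_hW_h^\top)A\|_F$. Here and below, $A$ is replaced by $A^\top$ when $h$ is odd. Call $W_h$ *good* if its row norms are at most $\theta_1$ and $\rho_h^2\le r^2+\gamma^2/2$. By Lemma 1, $\rho_0^2\le r^2+30\eta$ and $W_0$ is good.

Suppose that $W_h$ is good. It is independent of the next sample, so Lemma 3 applies. We have

$$\|W_h^\top A\|_F^2\ge a_1^2+\dots+a_k^2-\gamma^2/2,\qquad\sigma_i(W_h^\top A)\le a_i.$$

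Hence $\sigma_k(W_h^\top A)^2\ge a_k^2-\gamma^2/2\ge\gamma^2/2$. Since $\rho_h\le1$, the error term satisfies $\|E_h\|_F\le2\omega\le\gamma/5$. Thus the new factor $\widehat V$ has smallest singular value at least $\gamma/2$, and the rows of $W_{h+1}$ have norm at most $8\kappa\theta/\gamma\le\theta_1$. Moreover,

$$\rho_{h+1}^2\le\|A-W_h\widehat V^\top\|_F^2=\rho_h^2+\|E_h\|_F^2. \tag{2}$$

It remains to control the residuals. The middle expression in (2) equals $\|A-X_t\|_F^2$ when $h=2t-1$.

**Case $\nu>1/4$.** Here $T'=T$. Each step in (2) adds at most $4\omega^2$. All quantities in (2) are therefore at most

$$r^2+30\eta+8T\omega^2\le r^2+38\eta\le r^2+\xi/16.$$

Every $W_h$ is good, and $\xi/16\le\xi\nu^2$ gives the claim.

**Case $\nu\le1/4$.** Now $a_k\ge3/4$ and $a_{k+1}/a_k\le1/3$. Put $d_h=\|(I-W_hW_h^\top)[A]_k\|_F$. Since $[A]_k$ and $A-[A]_k$ have orthogonal row spaces, $\rho_h^2\le r^2+d_h^2$. In particular, $\|E_h\|_F\le\omega(d_h+2\nu)$. Lemma 2(a) with $Z=W_0W_0^\top A$ gives $d_0^2\le45\eta$.

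Assume that $d_h\le a_k/2$, and let $P$ consist of the top $k$ left singular vectors of $A$. Then

$$\|(I-PP^\top)W_h\|_F=\|(I-W_hW_h^\top)P\|_F\le d_h/a_k\le1/2.$$

Consequently $\sigma_k(W_h^\top P)\ge\sqrt3/2$ and $\|W_h^\top(A-[A]_k)\|_F\le d_h/3$. Let $\Pi=I-W_{h+1}W_{h+1}^\top$. The identity $\widehat V^\top\Pi=0$ reads

$$W_h^\top[A]_k\Pi=-\big(W_h^\top(A-[A]_k)+E_h^\top\big)\Pi.$$

Taking norms gives

$$d_{h+1}\le\tfrac2{\sqrt3}\big(d_h/3+\omega(d_h+2\nu)\big)\le d_h/2+3\omega\nu.$$

By induction, $d_h\le2^{-h}d_0+6\omega\nu\le7\sqrt\eta\,(2^{-h}+\nu)\le0.28\gamma$. This maintains both $d_h\le a_k/2$ and the goodness of $W_h$. Finally, (2) with $h=2t-1\ge t$ gives

$$\|A-X_t\|_F^2-r^2\le(d_h+\|E_h\|_F)^2\le100\eta\,(2^{-t}+\nu)^2.$$

In both cases we used at most $2T+1$ events, each of conditional failure probability at most $n^{-4}$. □

### 4.4 Proof of Theorem 2

First let $k=1$. Let $g_1=\mathbf 1/\sqrt n$, and obtain $g_2$ by changing the signs of half of its coordinates. Split the columns into two sets of sizes $fn$ and $(1-f)n$, with normalized indicator vectors $h_1,h_2$. Every entry of $\sqrt f\,g_1h_1^\top\pm\sqrt{1-f}\,g_2h_2^\top$ has magnitude $1/n$.

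For $x<1/\sqrt2$, take $f=1/2$ and choose $\alpha\in(0,\pi/4)$ with $\sin2\alpha=\sqrt2x$. Set

$$M=(\cos\alpha\,g_1+\sin\alpha\,g_2)(\sin\alpha\,h_1+\cos\alpha\,h_2)^\top,\qquad N=-\frac x{\sqrt2}(g_1h_1^\top+g_2h_2^\top).$$

Then $N_{\max}=x/n$ and $A=\cos^2\!\alpha\,g_1h_2^\top+\sin^2\!\alpha\,g_2h_1^\top$. Since $\cos^2\alpha=(1+w)/2$,

$$\|[A]_1-M\|_F^2=1-\cos^4\alpha=(1-w)(3+w)/4=\Gamma(x)^2x^2.$$

For $x>1/\sqrt2$, we may assume $x\le x_0$, because $\Gamma$ is constant beyond $x_0$. Take $(b_1,b_2)$ on the circle $b_1^2+b_2^2=x^2$, close to $(z,1-z)$ and with $b_1<z$. Since $z>1/2$, we have $b_1+b_2>1$. After an adjustment that tends to zero with $n$, the number $f=b_1^2/x^2$ is a multiple of $1/n$. Set

$$M=g_2h_2^\top,\qquad N=b_1g_1h_1^\top-b_2g_2h_2^\top.$$

Then $N_{\max}=x/n$ and $[A]_1=b_1g_1h_1^\top$. Thus $\|[A]_1-M\|_F^2=1+b_1^2$, which is as close to $\Gamma(x)^2x^2$ as we wish.

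For general $k$, add to $M$ another $k-1$ components with singular value $2$. Their singular vectors are normalized zero-sum sign vectors on disjoint sets of size proportional to $n$. These sets lie within one half of the rows, or within one of the two column sets. This leaves $[A]_k-M$ unchanged and keeps $\mu$ bounded.

In each example $a_{k+1}/a_k$ is bounded away from $1$, uniformly in $n$. Theorem 5 with a small constant $\xi$, followed by Lemma 2(a), makes $\|X_t-[A]_k\|_F$ smaller than any prescribed constant. The triangle inequality completes the proof. □

### 4.5 Proof of Theorem 3

**Construction.** Let $\varepsilon=\min\{1-1/x,\,1/5\}$ and $m=\lfloor\varepsilon n/k\rfloor$. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_{k-1}$ of size $m$ and a set $I_k$ of size $n'\ge(1-\varepsilon)n$. Define

$$M=\sum_{\ell=1}^k\frac{\sigma_\ell^*}{|I_\ell|}\mathbf 1_{I_\ell}\mathbf 1_{I_\ell}^\top.$$

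For large $n$, this matrix is $\mu$-incoherent with $\mu=\sqrt{2/\varepsilon}$.

Split the rows of the last block into $R_1$ and $R_2$, with $|R_1|=\lceil n'/2\rceil$. Choose a set $S\subset I_k$ of $s$ columns. For $0<\beta<1$, let $G$ be constant on each of the four resulting rectangles:

$$
G=\quad\begin{array}{c|cc}
 & S & I_k\setminus S\\ \hline
R_1 & 1 & \beta^2\\
R_2 & \beta^2 & \beta
\end{array}
$$

Obtain $A$ by replacing the last diagonal block of $M$ with $(\sigma_k^*/n')G$. Then $N_{\max}\le\sigma_k^*/n'\le x\sigma_k^*/n$ for every $\beta$.

Put $b=10\log n$, and choose $s$ as follows.

- In the *sparse case* $p\le1/(320\log^2n)$, let $s$ be the largest integer with $n'(1-p)^s\ge b$. Then $b\le n'(1-p)^s\le2b$.
- In the remaining *dense case*, let $s=\lceil\log n/(10p)\rceil$.

Since $e^{-2p}\le1-p\le e^{-p}$, for large $n$ and $C_2$ both choices satisfy

$$\tfrac1{10}\log n\le ps\le\log n,\qquad s\le n'/4. \tag{3}$$

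We follow the iterates as $\beta\to0$. In this subsection, $O(\cdot)$ and $\Theta(\cdot)$ refer to that limit, with $n$ and all sample sets fixed. A column *meets* a set of rows if, in the current sample, it has an observed entry in one of those rows. Otherwise it *misses* the set. The same terms apply to rows.

**Definition 3 (Type).** Let $H,Q_1\subset R_1$ be disjoint, and let $Q_2\subset R_2$. A nonnegative vector $u=u(\beta)$ supported on $I_k$ has type $(H,Q_1,Q_2)$ if:

- $u_i=\Theta(\beta^{-2})$ on $Q_1$ and $u_i=\Theta(\beta^{-1})$ on $Q_2$;
- $u_i=O(1)$ on $R_1\setminus Q_1$, with $u_i=\Theta(1)$ on $H$;
- $u_i=O(\beta)$ on $R_2\setminus Q_2$.

**Lemma 4.** *With probability at least $1-n^{-4}$, the following holds for all small $\beta$, up to the signs of the columns. Column $\ell$ of $\widehat U^0$ is nonnegative and supported on $I_\ell$. For $\ell<k$, it is positive on a set of at least $m/2$ coordinates. Column $k$ has type $(H,\emptyset,\emptyset)$ with $|H|\ge|R_1|/2$. These sets do not depend on $\beta$.*

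The proof is in Appendix B.4.

Suppose that the columns of a factor are nonnegative and supported on $I_1,\dots,I_k$. Then all normal equations of the next update are diagonal. They are nonsingular if each regression observes a positive coordinate of each of the $k$ columns. Since $A$ is block diagonal with positive diagonal blocks, column $\ell$ of the new factor is then positive on $I_\ell$ and zero elsewhere. Up to the constant $\sigma_k^*/n'$, the last columns evolve by

$$v_j=\frac{\sum_iG_{ij}u_i}{\sum_iu_i^2},\qquad u_i'=\frac{\sum_jG_{ij}v_j}{\sum_jv_j^2}, \tag{4}$$

where the sums run over the entries observed in the respective step.

**Lemma 5 (One round).** *Let $u$ have type $(H,Q_1,Q_2)$, and suppose that every column meets $H$. Define*

$$\Lambda=\{j\in S: j\text{ misses }Q_1\cup Q_2\},\qquad F=\{j\in I_k\setminus S: j\text{ misses }Q_1\}.$$

*Suppose that, in the next sample, every row meets $F$. Then $v_j=\Theta(1)$ on $\Lambda$, and $u'$ has type $(R_1\setminus Q_1',Q_1',Q_2')$, where*

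$$Q_1'=\{i\in R_1:i\text{ meets }S\text{ and misses }\Lambda\},\qquad Q_2'=\{i\in R_2:i\text{ misses }\Lambda\}.$$

The proof is in Appendix B.5. The lemma has the following consequence:

$$\text{if }\Lambda\ne\emptyset\text{ and }Q_2'\ne\emptyset\text{ in round }t,\text{ then }X_t\text{ has an entry of order }1/\beta. \tag{5}$$

All the sets in Lemma 5 are determined by the samples and do not depend on $\beta$. We will maintain $|H|\ge|R_1|/2$ and $|F|\ge n'/2$. The meeting conditions for Lemma 5 and for uniqueness then concern $k$ sets of size at least $m/2$, fixed before the relevant sample. In each step they fail with probability at most $nke^{-pm/2}\le n^{-4}$, if $C_2$ is large. Each estimate below also fails with conditional probability at most $n^{-4}$, by Chernoff's bounds or by the bound displayed.

**Sparse Case.** We show by induction that $|Q_1\cup Q_2|\le8b$. This holds initially. Given the bound, each column meets $Q_1\cup Q_2$ independently, with probability at most $8bp\le1/(4\log n)$. By (3),

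$$|F|\ge n'/2,\qquad|S\setminus\Lambda|\le16b\log n\le\frac1{2p}<s.$$

Thus $\Lambda\neq\emptyset$ and $(1-p)^{|\Lambda|}\le2(1-p)^s$. In the next sample, the expected number of rows of $I_k$ that miss $\Lambda$ is at most $4b$. Their number is therefore at most $8b$. This closes the induction and gives $|R_1\setminus Q_1'|\ge|R_1|/2$.

The probability that every row of $R_2$ meets $S$ is at most

$$\exp\big(-|R_2|(1-p)^s\big)\le e^{-0.4b}=n^{-4}.$$

Hence $Q_2'\ne\emptyset$, and (5) applies in every round.

**Dense Case.** Suppose that an odd round starts with type $(H,\emptyset,\emptyset)$. Then $\Lambda=S$, $F=I_k\setminus S$ and $Q_1'=\emptyset$. A row misses $S$ with probability at least $e^{-2ps}\ge e^{-1}n^{-1/5}$. Hence $|Q_2'|\ge\sqrt n$, and (5) applies.

In the following round, every column meets this set of at least $\sqrt n$ rows, except with probability $ne^{-p\sqrt n}$. Thus $\Lambda=\emptyset$, and again $F=I_k\setminus S$. The resulting vector has type $(R_1\setminus Q,Q,R_2)$, where $Q$ is the set of rows of $R_1$ that meet $S$. By (3), $|Q|\ge|R_1|/2$.

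Multiplying this vector by $\beta^2$ gives type $(Q,\emptyset,\emptyset)$ and does not affect later estimates. The argument therefore repeats, and (5) applies in every odd round.

**Choice of $\beta$.** A union bound over $n$ rounds gives an event of probability at least $1-1/n$ that does not depend on $\beta$. For every sample sequence in this event, the updates are unique for small $\beta$, and $\|X_t-M\|_F\to\infty$ as $\beta\to0$ in all the asserted rounds. There are finitely many sample sequences. Hence a single $\beta>0$, chosen before sampling, makes all these errors at least $nK$. □

## 5 Conclusion

For square matrices, fresh samples and fixed bounded noise, the worst case noise threshold of ALS is $N_{\max}=\sigma_k^*/n$. Below it, with enough samples and clipping constant $L_x$, the optimal amplification factor is $\Gamma(x)$ away from the jump point. Above it, the error is unbounded.

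The matrices in Theorem 3 are block diagonal, the arithmetic is exact, and we have not estimated how small $\beta$ must be. It remains to determine how large the error can be above the threshold when $M$ has generic singular vectors. We also do not know whether the factor $T'$ in Theorem 1 is needed, or whether $L=2$ suffices for all $x<1$.

## Appendix A

We use the following standard results.

- *Weyl and Mirsky [13].* We have $|\sigma_i(X)-\sigma_i(Z)|\le\|X-Z\|_2$ and $\sum_i(\sigma_i(X)-\sigma_i(Z))^2\le\|X-Z\|_F^2$.
- *Wedin [13].* Let $g=\sigma_1(X)-\sigma_2(X)>0$ and $\|E\|_2\le g/4$. Up to sign, the leading left singular vectors of $X$ and $X+E$ are within $C\|E\|_2/g$ of each other.
- *Bernstein [14].* Let $Z_i$ be independent centered matrices with dimensions at most $n^2$ and $\|Z_i\|_2\le B$. Suppose that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then $\|\sum Z_i\|_2\le C(\sqrt{v\log n}+B\log n)$ with probability at least $1-n^{-7}$.
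- *Chernoff.* A binomial variable with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. One with mean at least $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- *Sampling matrix [11, Theorem 5.2, applied to a bipartite graph].* If $pn\ge\log n$, then $\|P_\Omega(\mathbf 1\mathbf 1^\top)-p\mathbf 1\mathbf 1^\top\|_2\le C\sqrt{pn}$ with probability at least $1-n^{-4}$.

## Appendix B

### B.1 Proof of Lemma 1

The bound on $e$ is Bernstein's inequality with $v=4\kappa^2\theta^2/p$ and $B=2\kappa\theta^2/p$.

Write $[Y]_k=\widetilde U\widetilde\Sigma\widetilde V^\top$. By Weyl's inequality, $\|\widetilde\Sigma^{-1}\|_2\le1/(\gamma-e)$. Decompose

$$\widetilde U=M\widetilde V\widetilde\Sigma^{-1}+N\widetilde V\widetilde\Sigma^{-1}+Z,\qquad Z=(Y-A)\widetilde V\widetilde\Sigma^{-1}.$$

By this identity, the first term has spectral norm at most $1+(x+e)/(\gamma-e)=1/(\gamma-e)$. Its columns lie in the span of $U^*$, so its rows have norm at most $\theta/(\gamma-e)$. The rows of the second term have norm at most $x\theta/(\gamma-e)$. Therefore

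$$(\widetilde U-Z)_{\max}\le\frac{(1+x)\theta}{\gamma-e}\le\frac{10}{11}L_x\theta.$$

Let $U^c$ be the clipped matrix. A clipped entry has magnitude above $L_x\theta$, so $|\widetilde U-U^c|\le11|Z|$ entrywise. Since $\widetilde\Sigma$ is diagonal, it follows that

$$\|\widetilde U-U^c\|_F\le12\sqrt k\,e/\gamma\le1/2,\qquad\|(\widetilde U-U^c)\widetilde\Sigma\|_F\le11\sqrt k\,e.$$

Thus $\sigma_k(U^c)\ge1/2$, and the rows of $\widehat U^0$ have norm at most $2L_x\sqrt k\,\theta\le6\sqrt k\,\theta/\gamma$.

Expanding $\|Y-[Y]_k\|_F^2\le\|Y-[A]_k\|_F^2$ gives

$$\|A-[Y]_k\|_F^2-r^2\le2\langle Y-A,[Y]_k-[A]_k\rangle\le2\sqrt{2k}\,e\,\big(\|A-[Y]_k\|_F+r\big).$$

Hence $\|A-[Y]_k\|_F\le r+3\sqrt k\,e$, and $\|A-U^c\widetilde\Sigma\widetilde V^\top\|_F\le r+14\sqrt k\,e$. The projection of $A$ onto the span of $U^c$ has no larger residual. □

### B.2 Proof of Lemma 2

Let $X=[A]_k$. For $c>1$, put $A_c=X+c(A-X)$. Expanding squares shows that, for every $Z$,

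$$(c-1)\|X-Z\|_F^2=c\|A-Z\|_F^2+c(c-1)r^2-\|A_c-Z\|_F^2. \tag{6}$$

The singular values $a_i'$ of $A_c$ are the decreasing rearrangement of $a_1,\dots,a_k,ca_{k+1},ca_{k+2},\dots$. In particular, $a_i'\ge a_i$. When $a_k>0$, write $q=a_{k+1}/a_k$.

**(a)** If $q=0$, then $X=A$ and the claim is immediate. Otherwise take $c=1/q$. Mirsky's inequality gives $\|A_c-Z\|_F^2\ge c^2r^2$. Substitute this into (6) and divide by $c$.

**(b)** Put $D=\|X-M\|_F^2$ and $y=x^2$. It suffices to prove $D\le\Gamma(x)^2y$, since we can then take $x=\|A-M\|_F$ and use the monotonicity of $\Gamma$. Write $(t)_+=\max\{t,0\}$. By Mirsky's inequality,

$$\|A_c-M\|_F^2\ge(1-a_k')_+^2+\sum_{i>k}a_i'^2.$$

We insert this into (6) in two ways. For $1<c\le\varphi$, the number $\psi=1+c-c^2$ is nonnegative, and $a_i'\ge a_i$ gives

$$(c-1)D\le cy-\psi a_{k+1}^2-(1-a_k')_+^2. \tag{7}$$

If $0<q<1$, the choice $c=1/q$ gives

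$$(1-q)D\le y-q^2a_k^2-q(1-a_k)_+^2\le y-\frac{q^2}{1+q},$$

where the last step minimizes over $a_k$. Thus, for $0\le q<1$,

$$D\le g(q):=\frac{y(1+q)-q^2}{1-q^2}. \tag{8}$$

*Case $x\ge x_0$.* Taking $c=\varphi$ in (7) gives $D\le\varphi^2y$.

*Case $x<1/\sqrt2$.* Mirsky's inequality gives $(1-a_k)_+^2+a_{k+1}^2\le y<1/2$, so $q<1$. The derivative of $g$ has the sign of $y(1+q)^2-2q$. Hence $g$ is largest at $q=(1-w)/(1+w)$, where it equals $(1-w)(3+w)/4=\Gamma(x)^2y$.

*Case $1/\sqrt2<x\le x_0$.* Here $a_k>0$ and $y=2z^2-2z+1\le z$. Take $c=z/(1-z)\in(1,\varphi]$. If $q<1/c$, then $y(1+q)\le y/z\le1$, and (8) gives $D\le1$.

If $q\ge1/c$, then $a_k'\le ca_{k+1}$. Since

$$\min_{t\ge0}\big\{\psi t^2+(1-ct)_+^2\big\}=\frac\psi{\psi+c^2}=1-\frac{c^2}{1+c},$$

multiplying (7) by $1-z$ gives

$$(2z-1)D\le zy-(1-z)+z^2=(2z-1)(1+z^2).$$

Either way, $D\le1+z^2=\Gamma(x)^2y$. The case $x=1/\sqrt2$ follows by letting $x$ decrease to this value. □

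### B.3 Proof of Lemma 3

Let $\chi_{ij}$ indicate that $(i,j)$ is observed. Put $D_j=\mathrm{diag}(\chi_{1j},\dots,\chi_{nj})$ and $B^j=W^\top D_jW/p$.

Bernstein's inequality with $v=B=\theta_1^2/p$ gives $B^j\succeq I/2$ for every $j$. Its scalar case, with $B=4\kappa^2\theta^4/p$ and $v=4\kappa^2\theta^2B$, gives $\|D_jA_j\|_2^2/p\le8\kappa^2\theta^2$. The regressions are therefore unique. Since $D_jW\widehat V^{(j)}$ is an orthogonal projection of $D_jA_j$,

$$\tfrac p2\|\widehat V^{(j)}\|_2^2\le\|D_jW\widehat V^{(j)}\|_2^2\le8p\kappa^2\theta^2.$$

This proves the bound on the rows.

The normal equations and $W^\top R=0$ give $E^{(j)}=(B^j)^{-1}W^\top(D_j/p-I)R_j$. Hence, with $\mathbf e_j$ the $j$th coordinate vector,

$$\|E\|_F\le2\Big\|\sum_{i,j}(\chi_{ij}/p-1)R_{ij}W^{(i)}\mathbf e_j^\top\Big\|_F.$$

The rows of $(I-WW^\top)M$ lie in the span of $V^*$, so its entries are at most $\theta(\|R\|_F+\nu)$ in magnitude. The entries of $(I-WW^\top)N$ are at most $\nu/n+\theta_1\nu/\sqrt n\le2\theta_1\nu$. Thus $R_{\max}\le3\theta_1(\|R\|_F+\nu)$.

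Regard the summands as vectors of length $nk$. Bernstein's inequality with $v=\theta_1^2\|R\|_F^2/p$ and $B=\theta_1R_{\max}/p$ gives the stated bound on $\|E\|_F$. The total failure probability is at most $(2n+1)n^{-7}\le n^{-4}$. □

### B.4 Proof of Lemma 4

Assume the bound on the sampling matrix from Appendix A. It also holds for every submatrix. First set $\beta=0$. The matrix $Y$ is block diagonal. Each of its blocks differs from the corresponding rank-one block of $A$ by at most $C'/\sqrt{pn}$ in spectral norm, where $C'$ depends only on $x$, $k$ and $\sigma_1^*$.

The first $k-1$ blocks of $A$ have the distinct singular values $\sigma_1^*,\dots,\sigma_{k-1}^*$. By (3), the singular value of the last block satisfies

$$\sigma_k^*\sqrt{\frac{\log n}{20pn}}\le\frac{\sigma_k^*}{n'}\sqrt{|R_1|s}\le\frac{\sigma_k^*}2.$$

It therefore exceeds the perturbations by a factor of order at least $\sqrt{\log n}$. For large $n$, Weyl's inequality shows that the top $k$ singular values of $Y$ are simple and that each block contributes one.

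By Wedin's bound, the corresponding left singular vectors approach the normalized indicators of $I_1,\dots,I_{k-1},R_1$ as $n\to\infty$. On at least half of each of these sets, the coordinates thus lie between $1/2$ and $3/2$ times the value of the normalized indicator. They are strictly below the clipping level, which is at least $2/\sqrt m$. The last vector vanishes on $R_2$.

Now let $\beta>0$ be small, with $n$ and $\Omega_0$ fixed. The top singular values remain simple, and the singular vectors change by $O(\beta)$. They can be chosen nonnegative by the Perron–Frobenius theorem. The coordinates identified above remain $\Theta(1)$ and survive clipping. On $R_2$ the last vector is $O(\beta)$, and clipping preserves this. The columns have disjoint supports, so orthonormalization only rescales them by factors of order $1$. □

### B.5 Proof of Lemma 5

All terms in (4) are nonnegative, so each sum has the order of its largest term. Every column meets $H$. The orders in the formula for $v_j$ are as follows.

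| Column $j$ | Denominator | Numerator, $j\in S$ | Numerator, $j\notin S$ |
|---|---|---|---|
| misses $Q_1\cup Q_2$ | $1$ | $1$ | $\beta^2$ |
| meets $Q_2$, misses $Q_1$ | $\beta^{-2}$ | $1$ | $1$ |
| meets $Q_1$ | $\beta^{-4}$ | $\beta^{-2}$ | $1$ |

Thus $v_j$ has order $1$ on $\Lambda$, order $\beta^2$ on $F\cup(S\setminus\Lambda)$, and order $\beta^4$ on the rest of $I_k$. Every row meets $F$. The orders in the formula for $u_i'$ are as follows.

| Row $i$ | Denominator | Numerator, $i\in R_1$ | Numerator, $i\in R_2$ |
|---|---|---|---|
| meets $\Lambda$ | $1$ | $1$ | $\beta^2$ |
| meets $S$, misses $\Lambda$ | $\beta^4$ | $\beta^2$ | $\beta^3$ |
| misses $S$ | $\beta^4$ | $\beta^4$ | $\beta^3$ |

Hence $u_i'$ has order $\beta^{-2}$ on $Q_1'$, order $1$ on $R_1\setminus Q_1'$, order $\beta^{-1}$ on $Q_2'$, and order $\beta^2$ on $R_2\setminus Q_2'$. This is the asserted type. □
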